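# A Gap Above the Statistical Limit: At Any Depth, Non-Expansive State Space Models with Few Gates and Small Memory Miss Hidden Switches

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments suggest that trained Mamba approaches the optimal filter on Markov chains that switch invisibly among kernels with a common stationary distribution. We show that rare switches open a gap between the two. Our lower bounds cover stacks of input-dependent linear recurrences of any depth, with non-expansive transitions and arbitrary Lipschitz maps between layers. Fix the total number $G$ of forget gates, let $p\to0$ be the switching rate, and let the state dimension and the number of bits of precision be $p^{-o(1)}$. On an explicit two-state switching chain, the optimal filter loses $O(p\log(1/p))$ per step to an oracle, while every such network loses at least $p^{1-9^{-G}/3+o(1)}$. If the switches may be timed using the history, the bound rises to $p^{1-1/(8G+2)+o(1)}$. Both dependences on $G$ have the right form. Two layers with position-dependent gates attain $p^{1-2^{-\lfloor G/2\rfloor}}$ on the explicit chain, and one layer of constant decays attains $p^{1-1/(G+1)}$ under timed switching, up to logarithms. A hard-attention Transformer with four heads and logarithmic width attains $O(p\log^2(1/p))$ in both settings.

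## 1 Introduction

A single Mamba layer (Gu & Dao, 2023; Dao & Gu, 2024) represents the Bayes predictor of a random Markov chain (Bondaschi et al., 2026). The paper *Beyond Laplace* (Anonymous, 2026) extends this study to chains that switch invisibly among kernels sharing a stationary distribution. It proves that the optimal filter has a positive residual loss relative to an oracle that knows the current kernel, and it finds that trained Mamba nearly attains this statistical limit. It concludes that the limit is the only basis for provable unpredictability against well-trained models, since memory constraints can be lifted by adding width and precision.

Those training experiments use two kernels and switching rates of at least $0.05$. They leave open whether Mamba can reach the limit in general. A negative answer has to cover deep networks, because an upper layer can clear its memory when a lower layer detects a switch. It also cannot come from counting bits, because a polylogarithmic number of bits is enough to track the switches.

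We give such an answer for rare switches. The resource that governs the loss is the total number $G$ of forget gates. Below, $p$ is the switching rate and regret is the per-step loss above the oracle. The lower bounds assume non-expansive transitions and Lipschitz maps, and are quoted here for fixed $G$ with state dimension and precision $p^{-o(1)}$.

- **A gap at every depth (Section 3.1, Theorem 1).** On one explicit switching chain, the optimal filter has regret $O(p\log(1/p))$, and every network has regret at least $p^{1-9^{-G}/3+o(1)}$. The chain does not depend on the network or on $G$.
- **A larger gap under timed switching (Section 3.2, Theorem 2).** A data source that knows the network and chooses when to switch forces regret $p^{1-1/(8G+2)+o(1)}$.
- **Matching constructions (Section 4, Theorems 3 and 4).** The exponents $2^{-\Theta(G)}$ and $\Theta(1/G)$ are attained. Under timed switching, one layer with $8G+1$ constant decays matches every selective network with $G$ gates, at any depth, up to a factor $p^{-o(1)}$.
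- **Separation from attention (Section 4, Proposition 1).** Four hard-attention heads, with logarithmic width and position-dependent feature maps, give regret $O(p\log^2(1/p))$.

**Related work.** Lower bounds for state space models have come from memory capacity (Jelassi et al., 2024), circuit complexity (Merrill et al., 2024), and the algebra of state tracking (Sarrof et al., 2024; Grazzi et al., 2025; Shakerinava et al., 2026). The closest multi-layer bound is that of Zubić et al. (2026), who show that $L$ layers need polynomial memory to compose $L+3$ tabulated functions. Our task is to track the bias of a coin, and our bound is on expected prediction loss.

On the statistical side, Song (2026) bounds the state needed for Gaussian long-memory prediction, allowing gates that depend on the current token. Pambukyan & Nersisyan (2026) compare sliding windows with the Bayes filter. Wen et al. (2026) show that a recurrence far from the Bayes update can still predict well, so non-representability alone gives no loss bound. Lu & Hazan (2022) obtain near-optimal adaptive regret from $O(\log\log T)$ experts and prove a limitation for their lookback technique. The classical tools that we use are credited in Sections 3.3 and 4.

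## 2 Problem setup

Throughout, $0<p\le1/16$, the horizon is $T\ge1/p$, and $\lambda=\log(1/p)$. The letters $c$ and $C$ denote positive absolute constants.

### 2.1 Switching processes

**State process.** Let $X_t\in\{0,1\}$, with $X_0$ uniform. Put $\varepsilon_t=1$ if $X_t\ne X_{t-1}$ and $\varepsilon_t=-1$ otherwise. The kernel $P_\theta$ changes state with probability $(1+\theta)/2$. All these kernels have the uniform stationary distribution. Step $t$ uses a hidden value $\theta_t\in[-\frac12,\frac12]$, which is the conditional mean of $\varepsilon_t$.

**The ladder chain.** Let $K=\lceil\frac12\log_2(1/p)\rceil+3$ and
$$\Theta_p=\{0\}\cup\{2^{-k}:1\le k\le K-1\}.$$
The process $\theta_t$ starts uniformly on $\Theta_p$. At each step it moves with probability $p$ to a uniformly chosen other value. This is an instance of the hidden switching model of Anonymous (2026), and the predictor may know all its parameters.

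**Timed switching.** More generally, $\theta_{t+1}\in[-\frac12,\frac12]$ may be chosen from $X_0,\dots,X_t$ and private randomness. We call this a *timed process of rate $p$* if the expected number of changes of $\theta_t$ is at most $pT$. The ladder chain is a special case. A *dwell interval* is a maximal run of steps with constant $\theta_t$.

### 2.2 Prediction model

A predictor outputs the predicted mean $f_t\in[-1,1]$ of $\varepsilon_{t+1}$. Let $\mathrm{kl}(\theta,f)$ be the KL divergence between $\pm1$ variables with means $\theta$ and $f$. The regret is
$$\mathcal R(f)=\frac1T\sum_{t=0}^{T-1}\mathbb E\,\mathrm{kl}(\theta_{t+1},f_t).$$
It equals the per-step log loss minus that of the oracle. On the ladder chain, its minimum $\mathcal R^*$ over all predictors is the residual loss of the optimal filter.

**Networks.** A network is an ordered list of heads. Head $i$ has state $H^i_t\in\mathbb R^{d_i\times e_i}$, starts at zero, and obeys
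$$H^i_t=F^i_tH^i_{t-1}+U^i_t,\qquad (F^i_t,U^i_t)=\varphi_i(t,X_{t-1},X_t,H^1_t,\dots,H^{i-1}_t).$$
The output is $f_t=\psi(t,X_{t-1},X_t,H^1_t,H^2_t,\dots)$, with $X_{-1}=X_0$. The **number of gates** is $G=\sum_id_i$, and the **state dimension** is $N=\sum_id_ie_i$. We speak of a *$(G,N,B)$-network* if the following hold.

- (A1) The transitions are non-expansive: $\|F^i_t\|_{\rm op}\le1$.
- (A2) The writes satisfy $\|U^i_t\|\le2^B$, and $\varphi_i,\psi$ are $2^B$-Lipschitz in the head states.
- (A3) $2^B\ge\max(T,N)$.

Unmarked matrix norms are Frobenius norms. We call $B$ the **precision**, since it limits how many bits of a state coordinate the later maps can resolve. The maps are otherwise arbitrary, and each head may form its own layer.

**Architectures covered.** A Mamba-2 head has one scalar decay, so it counts as one gate whatever its width. A diagonal recurrence counts one gate per distinct decay. A DeltaNet head with normalized keys (Yang et al., 2024) counts its key dimension.

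A convolution or attention window of length $w$ costs two more gates per layer. Two buffers write each input into slot $t\bmod2w$ and are cleared every $2w$ steps, with offset $w$. One of them always holds the last $w$ inputs.

Condition (A2) is needed only on balls containing the reachable states, since the maps can be composed with projections onto those balls.

## 3 Lower bounds at any depth

### 3.1 Markov switching

**Theorem 1 (Gap above the statistical limit).** *On the ladder chain, $\mathcal R^*\le Cp\lambda$. Every $(G,N,B)$-network satisfies*
$$\mathcal R(f)\ \ge\ \frac{c\,p^{1-\gamma_G}}{G^4\lambda^2\sqrt{NB}}-Cp,\qquad\gamma_G=\frac{9^{-G}}3.$$

**Remark.** For fixed $G$ and $NB=p^{-o(1)}$, the ratio $\mathcal R(f)/\mathcal R^*$ grows at least like $p^{-\gamma_G+o(1)}$. The bound holds for all weights allowed by (A1) to (A3), so training cannot remove it. Width and precision can remove it only if their product is polynomial in $1/p$. The proof is in Appendix A.3.

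**Corollary 1 (General numbers of states).** *Let $\pi^*$ be a strictly positive distribution on $\{0,\dots,n-1\}$, $n\ge2$, and put $u(i)=\mathbf 1\{i=0\}-\pi^*_0$. Run the ladder chain with the kernels $P_\theta(i,j)=\pi^*_j(1+\theta u(i)u(j))$, which all preserve $\pi^*$, from $X_0\sim\pi^*$. For networks that output a distribution on the next state, Theorem 1 holds with $\gamma_{G+1}$ in place of $\gamma_G$ and constants depending on $\pi^*$.*

### 3.2 Timed switching

**Theorem 2 (Gap under timed switching).** *For every $(G,N,B)$-network there is a timed process of rate $p$, with values in $\Theta_p$, on which*
$$\mathcal R(f)\ \ge\ \frac{c\,p^{1-1/(8G+2)}}{G^3\sqrt{NB}}-Cp.$$

**Remark.** The source never chooses a symbol directly. It only selects, at random times, among kernels with the same stationary distribution. This is the position of a patroller who knows the observer's model. The proof is in Appendix A.4.

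### 3.3 Mechanism

Both proofs have three steps.

First, we approximate the network by a cascade of finite automata, in the style of Krohn & Rhodes (1965). Each update is a permutation or a reset, and only $2G$ components are ever reset. The rounding uses the matching argument of Lax (1971).

Second, every input sequence contains a window in which each component is either never reset or reset very often. We find it by repeatedly passing to a subwindow in which one more component is not reset. This can happen at most $2G$ times.

Third, in such a window the state and the recent inputs can be run backward. An entropy increment argument, of the kind used for random walks by Kaimanovich & Vershik (1983), then shows that the state says almost nothing about slightly older inputs. Frequently reset components have forgotten them, and in the other components they are masked by the earlier past. A small bias therefore stays unnoticed long after it has become statistically detectable.

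A timed source can aim at these windows. A Markov source meets them only by chance, which accounts for the two different exponents.

## 4 Matching constructions

**Theorem 3 (One layer of constant decays).** *For every $G\ge1$ there is a one-layer network with $G$ constant gates, $N=G$ and $B=O(\log(TG))$ such that, on every timed process of rate $p$,*
$$\mathcal R(f)\le CG\lambda^2\,p^{1-1/(G+1)}.$$

**Remark.** The readout is a projection form of the interval rule of Lepski (1990) and Goldenshluger & Nemirovski (1997). Taking $G=\lceil\lambda\rceil$ gives regret $O(p\lambda^3)$ with $\lceil\lambda\rceil$ state coordinates. Total memory capacity therefore does not explain Theorems 1 and 2. The proof is in Appendix A.5.

**Theorem 4 (Two layers on the ladder chain).** *For every $G\ge2$ there is a two-layer network with position-dependent maps, at most $G$ gates, $N=O(G)$ and $B=O(\log(TG))$ such that, on the ladder chain,*
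$$\mathcal R(f)\le CG\lambda^3\,p^{1-2^{-\lfloor G/2\rfloor}}.$$

**Remark.** Each gate in the first layer is shared among tests at all time scales. The schedule makes it rare for all these gates to be occupied at once. The proof is in Appendix A.6.

**Corollary 2 (Number of gates required).** *Let $T$ be polynomial in $1/p$, and consider networks of any depth with $NB\le\lambda^{O(1)}$. The number of gates necessary and sufficient for regret $p\,\lambda^{O(1)}$ is $\Theta(\log\lambda)$ on the ladder chain. Over all timed processes of rate $p$, it is $\Theta(\lambda/\log\lambda)$.*

*Proof.* Since $G\le N$, Theorem 1 forces $\gamma_G\lambda=O(\log\lambda)$, and Theorem 2 forces $\lambda/G=O(\log\lambda)$. For sufficiency, take $G=2\lceil\log_2\lambda\rceil$ in Theorem 4 and $G=\lceil\lambda/\log\lambda\rceil$ in Theorem 3. □

A *hard-attention head* at position $t$ averages its values over the positions $u\le t$ with the largest query–key product. As for our networks, queries, keys, values and the readout may be arbitrary functions of the position and the lower-layer features.

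**Proposition 1 (Four attention heads).** *There is a four-layer hard-attention Transformer, with one head per layer and width $O(\lambda)$, whose regret is at most $Cp\lambda^2$ on every timed process of rate $p$.*

The proof is in Appendix A.5.

## 5 Conclusion

Hidden switching creates a source of provable unpredictability beyond the residual loss of the optimal filter. With subpolynomial width and precision, a non-expansive state space model with a fixed number of gates loses polynomially more than the filter on the ladder chain, however the gates are arranged in depth. Under timed switching, depth and selectivity together are worth at most a constant factor in the number of gates.

**Limitations.** The results are asymptotic in $p$ and say little at the switching rates of existing experiments. The gap is multiplicative: the regrets of the filter and of good networks both tend to zero. The constants in the upper and lower exponents differ. The lower bounds exclude expansive transitions and any use of rounding error as a nonlinearity. The constructions concern representation rather than training, and Theorem 4 is specific to the ladder chain.

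## A Proofs of theorems and propositions

### A.0 Preliminaries

Write $\mathcal E(f)=\frac1T\sum_{t<T}\mathbb E(\theta_{t+1}-f_t)^2$. Pinsker's inequality and the $\chi^2$ bound give
$$\tfrac12(\theta-f)^2\le\mathrm{kl}(\theta,f)\le\frac{(\theta-f)^2}{1-f^2}.\tag{1}$$

For laws $\alpha,\alpha'$ on a finite set, let $\mathrm{Hel}(\alpha,\alpha')=\|\sqrt\alpha-\sqrt{\alpha'}\|_2$, and let $\alpha[F]$ denote expectation. We have $\mathrm{Hel}^2\le D_{\rm KL}$, and by Cauchy–Schwarz,
$$|\alpha[F]-\alpha'[F]|\le\big(\alpha[F^2]^{1/2}+\alpha'[F^2]^{1/2}\big)\,\mathrm{Hel}(\alpha,\alpha').\tag{2}$$
Integrating $(\theta-f)^2+f^2\ge\theta^2/2$ against $\min(\alpha,\alpha')$ gives
$$\mathrm{TV}(\alpha,\alpha')\le\tfrac12\quad\Longrightarrow\quad\alpha[(\theta-f)^2]+\alpha'[f^2]\ge\theta^2/4.\tag{3}$$

### A.1 From networks to cascades

A *cascade* has finitely many finite-state components, with joint state $y_t=(y^1_t,y^2_t,\dots)$. At step $t$, component $i$ is updated by a map selected by $(t,\varepsilon_t,y^1_{t-1},\dots,y^{i-1}_{t-1})$. Each selected map is a permutation or a constant map. The latter is called a *reset*, and a component that has resets is *resettable*. The *size* $M$ is the logarithm of the number of joint states.

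**Lemma A.1 (One head).** *Let $\beta\ge1\ge\eta>0$. Suppose $H_t=F_tH_{t-1}+U_t\in\mathbb R^{d\times e}$, with $H_0=0$, $\|F_t\|_{\rm op}\le1$ and $\|U_t\|\le\beta$. Suppose $(F_t,U_t)$ is a function of $(t,\varepsilon_t,y_{t-1})$ for some cascade. One can append components, at most $2d$ of them resettable, so that a function of the enlarged state at time $t$ is within $\eta$ of $H_t$, for all inputs and all $t\le T$. The size grows by $O(d^3(d+e)(b+d\log T))$, where $b=\lceil\log_2(2Tde\beta/\eta)\rceil$.*

*Proof.* We induct on $d$. There is nothing to store for $d=0$. Let $\kappa=Cdb$ with $C$ a large integer, and let $\xi=2^{-\kappa/(2d)}$.

Note that $\|H_t\|\le T\beta$. Raise every singular value of $F_t$ below $2^{-\kappa}$ to $2^{-\kappa}$. This changes $H_t$ by at most $2^{-\kappa}T^2\beta$.

*Step 1 (a counter).* Let $\gamma_t\in[0,\kappa]$ be $\log_2(1/\sigma_{\min}(F_t))$, rounded up to a multiple of $1/T$. Append the counter
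$$\Gamma_t=\Gamma_{t-1}+\gamma_t\bmod2\kappa,\qquad\Gamma_0=0.$$
Its updates are permutations. Call step $t$ *closing* if $\Gamma_{t-1}+\gamma_t\ge2\kappa$. The closing steps cut time into *phases*, each ending with a closing step.

Every phase begins with $\Gamma<\kappa$, so $\sum\gamma_t\ge\kappa$ over a completed phase. The product of its transitions has determinant at most $2^{1-\kappa}$ in absolute value. Its smallest singular value is therefore at most $\xi$.

*Step 2 (the current phase).* Identify the map $H\mapsto FH+U$ with the matrix $[F\,|\,U]\in\mathbb R^D$, where $D=d(d+e)$. Let $C_t$ be the composition of the updates after the last closing step. It is the identity at time $0$ and at closing steps.

Append a register holding an integer matrix $Z_t$ with entries in $[-2^{6\kappa},2^{6\kappa}]$, such that $2^{-3\kappa-\Gamma_t}Z_t$ approximates $C_t$. Initially it holds the nearest representation of the identity, and it is reset to such a representation at each closing step. At any other step, its ideal update is
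$$\Psi(Z)=2^{\gamma_t}F_tZ+2^{3\kappa+\Gamma_t}[0\,|\,U_t].$$

The linear part of $\Psi$ has singular values in $[1,2^\kappa]$. Hence the images of any $j$ unit cubes centered at integer points have total volume at least $j$, and they meet at least $j$ such cubes. Hall's marriage theorem gives an injection $\pi$ from the register's box into $\mathbb Z^D$ with $\|\pi(Z)-\Psi(Z)\|\le2^\kappa\sqrt D$. Restrict $\pi$ to the points that it maps into the box, and extend this restriction to a permutation of the box. This permutation is the update.

Each step adds an error of at most $2^{-2\kappa}\sqrt D$ to the represented matrix, and earlier errors do not grow. The total error is at most $\xi$. The entries of $C_t$ are at most $T\beta\le2^{\kappa-1}$, so along actual trajectories $\pi$ never leaves the box.

*Step 3 (completed phases).* Fix a $\xi$-net of the $d\times(d-1)$ matrices with orthonormal columns, and a $\xi$-net of the ball of radius $T\beta$ in $\mathbb R^{d\times e}$. Dropping the smallest singular value shows that the map of a completed phase is within $3\xi$ of some $[VW\,|\,U']$. Here $V$ and $U'$ lie in the nets, and $W$ is a $(d-1)\times d$ matrix with $\|W\|_{\rm op}\le1$.

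At a closing step, $(t,\varepsilon_t)$ and the old state determine the phase map to within $\xi$. They therefore determine such a triple $(V,W,U')$ with error at most $5\xi$. Append a register that is reset to $(V,U')$ at closing steps and is otherwise unchanged. Initially $U'=0$ and $V$ is arbitrary. Selections at unreachable states are arbitrary.

*Step 4 (induction).* Define $H'_t\in\mathbb R^{(d-1)\times e}$ by $H'_0=0$ and
$$H'_t=WV_{\rm old}H'_{t-1}+WU'_{\rm old}$$
at closing steps, with no change at other steps. This is a head of dimension $d-1$ driven by the enlarged cascade, with writes bounded by $T\beta$. Approximate it within $\eta/4$ by induction.

At each closing step, the quantity $VH'+U'$ is updated by the map $[VW\,|\,U']$. It is therefore within $5\xi T(1+T\beta)$ of $H$ at the last closing step. Applying the stored approximation of $C_t$ recovers $H_t$ within $\eta/4+O(\xi T^2\beta)\le\eta$.

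Each of the $d$ induction levels adds two resettable components and size $O(d(d+e)\kappa)$. The value of $b$ grows by $O(\log T)$ per level. This gives the size bound. □

**Lemma A.2 (Networks).** *For every $(G,N,B)$-network there is a cascade with at most $2G$ resettable components and size $O(G^4NB)$, and a function $\hat f_t(y_t)\in[-1,1]$, with $|\hat f_t-f_t|\le p$ for all inputs and all $t\le T$.*

*Proof.* The first component is $X_t$, which $\varepsilon_t$ updates by a permutation. Apply Lemma A.1 to the heads in order, with $\beta=2^B$, evaluating $\varphi_i$ at the approximations of the lower heads.

Let $\Delta_i$ be the sum of the worst-case errors of the first $i$ heads. The perturbed coefficients change head $i$ by at most $T2^B(1+T2^B)\Delta_{i-1}$. Hence $\Delta_i\le2^{4B+2}\Delta_{i-1}+\eta$. With $\eta=2^{-CGB}$, the output error is at most $2^{-B}\le p$. The size is $\sum_iO(d_i^3(d_i+e_i)GB)=O(G^4NB)$. □

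By (1), it follows that
$$\mathcal R(f)\ge\tfrac12\mathcal E(\hat f)-2p.\tag{4}$$

### A.2 Windows in which a bias goes unnoticed

Fix a cascade of size $M$ with at most $m\ge2$ resettable components. Fix a starting time and the state at that time. Let $Q$ be the law under which all later inputs are independent and unbiased. For a law $\nu$ on these inputs, let $\nu_s^\theta$ follow $\nu$ through time $s$ and then continue with fresh independent inputs of mean $\theta$.

A *window* $J=(t_0,t_R]$ after the starting time consists of $R$ *blocks* $(t_{j-1},t_j]$ of length $\ell$. Each block consists of $m$ *cells* of equal length. Let $S(J)$ be the set of resettable components that are not reset in $J$. Call $J$ *regular* if $S(J')=S(J)$ for every cell $J'$. For a set $S$, let $E(J,S)$ be the event that $J$ is regular and $S(J)=S$.

Let $\mathbf e_j$ be the inputs in block $j$, and put $Y_j=(y_{t_j},\mathbf e_j)$.

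**Lemma A.3 (Reversibility).** *On $E(J,S)$, the pairs $(Y_j,\mathbf e_{j+1})$ and $(Y_{j+1},\mathbf e_j)$ determine each other, for $1\le j<R$.*

*Proof.* The forward direction is the cascade update. For the converse, we recover $y_{t_j}$ from $y_{t_{j+1}}$, $\mathbf e_j$ and $\mathbf e_{j+1}$, one component at a time.

Suppose the earlier components are known at all times in $[s,t_{j+1}]$, where initially $s=t_{j-1}$. Then the update maps of the next component are known on $(s,t_{j+1}]$. If this component is never reset in $J$, invert those maps from time $t_{j+1}$ back to $s$. Otherwise it is reset in the cell that begins at $s$. In that case, run it forward from the reset and advance $s$ by one cell. There are at most $m$ advances, so $s\le t_j$ at the end. □

Divide the times $t_0,\dots,t_R-1$ into consecutive *segments* of length $v\ell$, discarding any remainder.

**Lemma A.4 (Blind segments).** *Let $\mu=Q(E(J,S))>0$ and $\nu=Q(\cdot\mid E(J,S))$. Suppose that*
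$$\Lambda\ge M+\log(1/\mu),\qquad\Lambda\ge1,\qquad\theta^2\ell\le\tfrac1{16},\qquad1\le v\le\tfrac1{300}\sqrt{R/\Lambda},$$
*with $v$ an integer. Then at least $R/(4v)$ segments are blind, meaning that for all $s\le t$ in the segment, the laws of $y_t$ under $\nu_s^\theta$ and $\nu_s^0$ are within $1/2$ in total variation.*

*Proof. Step 1 (entropy budget).* All entropies $\mathsf H$ are taken under $\nu$. Define the nonnegative numbers
$$\delta_j=\ell\log2-\mathsf H(\mathbf e_j\mid\text{all earlier inputs}),\qquad\iota_j=\ell\log2-\mathsf H(\mathbf e_j\mid Y_{j+1}).$$
The chain rule gives $\sum_j\delta_j\le D_{\rm KL}(\nu\|Q)=\log(1/\mu)$. By Lemma A.3,
$$\mathsf H(Y_{j+1})+\ell\log2-\iota_j=\mathsf H(Y_j,\mathbf e_{j+1})\ge\mathsf H(Y_j)+\ell\log2-\delta_{j+1}.$$
Also $\mathsf H(Y_R)\le M+\ell\log2$ and $\mathsf H(Y_1)\ge\ell\log2-\delta_1$. Summing over $j$ gives
$$\sum_{j<R}\iota_j\le M+\log(1/\mu)\le\Lambda.$$

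*Step 2 (delaying the bias to the end of a block).* Let $j<R$ and $t_{j-1}\le s\le t_j$. Consider two laws for the pair $(\mathbf e_j,Y_{j+1})$:

- $\alpha$ is its law under $\nu^0_s$;
- $\alpha'$ is the product of the uniform law and the law of $Y_{j+1}$ under $\nu^0_{t_j}$.

We connect them through two intermediate laws. The first is the law of the pair under $\nu$. The second is the product of the uniform law and the $\nu$-law of $Y_{j+1}$. By the chain rule and data processing, the three successive KL divergences, each in a suitable direction, are at most $\delta_j+\delta_{j+1}$, $\iota_j$ and $\delta_{j+1}$. Hence
$$\mathrm{Hel}(\alpha,\alpha')\le2\sqrt{\delta_j+\delta_{j+1}}+\sqrt{\iota_j}.$$

Put $L_1=\prod_{s<u\le t_j}(1+\theta\varepsilon_u)$ and $L_2=\prod_{t_j<u\le t_{j+1}}(1+\theta\varepsilon_u)$. These are functions of $\mathbf e_j$ and $Y_{j+1}$, respectively. For any function $\phi(Y_{j+1})\in[0,1]$,
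$$\nu_s^\theta[\phi]=\alpha[\phi L_1L_2],\qquad\nu_{t_j}^\theta[\phi]=\alpha'[\phi L_1L_2].$$
The second identity holds because, under $\alpha'$, $L_1$ has mean one and is independent of $Y_{j+1}$.

Under both laws the inputs in $(s,t_{j+1}]$ are independent and unbiased. So $L_1L_2$ has second moment at most $(1+\theta^2)^{2\ell}\le e^{1/8}$. By (2), the laws of $Y_{j+1}$ under $\nu_s^\theta$ and $\nu_{t_j}^\theta$ differ in total variation by at most
$$\beta_j:=2e^{1/16}\Big(2\sqrt{\delta_j+\delta_{j+1}}+\sqrt{\iota_j}\Big).$$
The same bound holds for $y_t$ when $t\ge t_{j+1}$, because the later inputs are fresh and have the same law in both cases. It also holds with $0$ in place of $\theta$. Step 1 and Cauchy–Schwarz give $\sum_{j<R}\beta_j\le9\sqrt{\Lambda R}$.

*Step 3 (summing over a segment).* If $0\le t-s\le2\ell$, the laws of $y_t$ under $\nu_s^\theta$ and $\nu_s^0$ have KL divergence at most $2\ell\theta^2\le1/8$. Their total variation distance is then at most $1/4$.

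Otherwise, let $s\in[t_{i-1},t_i)$ and $t\in[t_k,t_{k+1})$, so that $k>i$. In both laws, use Step 2 to replace $s$ successively by $t_i,\dots,t_{k-1}$. Since $t-t_{k-1}<2\ell$, the distance is at most $\frac14+2\sum_{j=i}^{k-1}\beta_j$.

A segment is therefore blind if the $\beta_j$ of its blocks sum to at most $1/8$. There are at least $R/(2v)$ segments, and at most $72\sqrt{\Lambda R}\le R/(4v)$ of them fail this condition. □

**Nested windows.** Given positive integers $R_0,\dots,R_m$, put $D_0=1$, $D_{k+1}=mR_kD_k$ and $T_0=D_{m+1}$. Cut time into *epochs* of length $T_0$. An epoch is a window of level $0$. A window of level $k\le m$ has $R_k$ blocks, and for $k<m$ its cells are the windows of level $k+1$. Each epoch thus contains $D_k$ windows of level $k$.

**Lemma A.5 (Existence).** *For every starting state and input sequence, each epoch contains a regular window of some level $k\le m$.*

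*Proof.* If $J$ is not regular, one of its cells $J'$ has $S(J')\supsetneq S(J)$. Start from the epoch and descend in this way. The set can grow at most $m$ times. □

In both lower bounds we will have $T_0\le1/p$. Complete epochs then cover at least half of the horizon. Moreover, for every block length $\ell$ there is a $\theta\in\Theta_p$ with
$$1/64\le\theta^2\ell\le1/16.\tag{5}$$
We apply these lemmas to the cascade of Lemma A.2, with $m=2G$ and $\Lambda=M+2m+\lambda=O(G^4NB)$.

### A.3 Proofs of Theorem 1 and Corollary 1

**The statistical limit.** The total regret of the optimal filter is the mutual information between the hidden sequence and the observations. Hence
$$T\mathcal R^*\le\mathsf H(\theta_1,\dots,\theta_T)\le\log K+T\big(p\log(e/p)+p\log K\big)\le CTp\lambda.$$

**Choice of scales.** Let $\gamma=3^{-(m+1)}=\gamma_G$, and set
$$a=\lfloor m^{-1/2}(2p)^{-\gamma}\rfloor,\qquad v_0=\lfloor a/(300\sqrt\Lambda)\rfloor,\qquad R_k=a^2D_k^2.$$
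If $v_0=0$, the claimed lower bound is nonpositive for suitable $c$ and $C$. So assume $v_0\ge1$. Since $D_{k+1}=ma^2D_k^3$,
$$T_0=(ma^2)^{(3^{m+1}-1)/2}\le1/(2p).$$

**Choice of level.** Fix an epoch. Condition on the cascade state at its start and on the hidden value being $0$ at that time. The latter event has probability $1/K$.

Write $\mu(J,S)=Q(E(J,S))$. Call a pair $(J,S)$ of level $k$ *heavy* if
$$\mu(J,S)\ge\frac1{2(m+1)2^mD_k}.$$
By Lemma A.5, the masses of all pairs sum to at least $1$. Pairs that are not heavy contribute at most $1/2$. So for some level $k$, the heavy pairs have total mass at least $1/(2(m+1))$.

Fix this level and its block length $\ell$, and choose $\theta$ by (5). Lemma A.4 applies to every heavy pair of this level with $v=v_0D_k$.

**Accumulating the loss.** Let $s\le t$ be prediction times in the epoch. The hidden value stays at $0$ through step $t+1$ with probability at least $1/2$. It stays at $0$ through step $s$ and equals $\theta$ on $(s,t+1]$ with probability at least $p/(2K)$. For fixed $t$ these events are disjoint, and there are at most $1/(2p)$ choices of $s$. Therefore, under our conditioning,
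$$\mathbb E(\theta_{t+1}-\hat f_t)^2\ge\frac p{2K}\sum_{s\le t}\Big(Q[\hat f_t^2]+Q_s^\theta[(\theta-\hat f_t)^2]\Big).$$

For fixed $J$, the events $E(J,S)$ are disjoint. Writing $\nu_{J,S}$ for the conditional laws, we get $Q_s^\theta\ge\sum_S\mu(J,S)\,(\nu_{J,S})_s^\theta$, and likewise for $Q=Q^0_s$.

Each blind segment contains at least $(v\ell)^2/2$ pairs $s\le t$, and (3) applies to each pair. Distinct windows of level $k$ are disjoint. Summing over the epoch gives
$$\sum_t\mathbb E(\theta_{t+1}-\hat f_t)^2\ \ge\ \frac p{2K}\cdot\frac1{2(m+1)}\cdot\frac{R_k}{4v}\cdot\frac{(v\ell)^2}2\cdot\frac{\theta^2}4\ \ge\ \frac{pT_0v_0}{2^{13}(m+1)K},$$
where we used $R_k\ell=T_0/D_k$ and (5). Removing the conditioning and summing over epochs yields
$$\mathcal E(\hat f)\ge\frac{pv_0}{2^{14}(m+1)K^2}\ge\frac{c\,p^{1-\gamma}}{m^{3/2}\lambda^2\sqrt\Lambda}.\tag{6}$$
Together with (4), this proves Theorem 1. □

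**Corollary 1.** We have $P_\theta=\frac{1+\theta}2P_1+\frac{1-\theta}2P_{-1}$. We can therefore generate the chain by drawing $\varepsilon_t$ with mean $\theta_t$, and then drawing $X_t$ from $P_{\varepsilon_t}(X_{t-1},\cdot)$ with an independent random seed.

Fix all seeds. Then $X_t$ is a function of $t$, $\varepsilon_t$ and the bit $\mathbf 1\{X_{t-1}=0\}$. Every self-map of a two-point set is a permutation or a constant. So this bit, followed by $X_t$, forms a cascade with at most two resettable components. Lemma A.2 then gives $m=2G+2$.

Let $q_t$ be the predicted probability of state $0$, and let $f_t$ be
$$\frac{q_t/\pi_0^*-1}{u(X_t)(1-\pi_0^*)},$$
clipped to $[-1,1]$. By Pinsker's inequality, the regret at step $t$ is at least $c(\pi^*)(\theta_{t+1}-f_t)^2$. Apply (6) for each choice of seeds and average. The bound on $\mathcal R^*$ is unchanged. □

### A.4 Proof of Theorem 2

Take
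$$R_0=\dots=R_m=R=\lfloor p^{-1/(2m+1)}/(4m)\rfloor,\qquad v=\lfloor\sqrt{R/\Lambda}/300\rfloor.$$
The claim is trivial unless $v\ge1$. We have $T_0=(mR)^{m+1}$.

An epoch has at most $(4mR)^m$ pairs $(J,S)$. By Lemma A.5, for each starting state some pair satisfies
$$\mu=Q(E(J,S))\ge(4mR)^{-m}\ge pT_0.$$

At the start of each complete epoch, the source computes the cascade state from the history. It selects such a pair, a value $\theta$ satisfying (5), and a blind segment $[s,s+v\ell)$ from Lemma A.4. It uses the value $0$ through step $s$. Then, with $\zeta=pT_0/2\le\mu/2$, it switches with probability
$$\frac\zeta\mu\,Q\big(E(J,S)\mid\text{inputs through time }s\big).$$
If it switches, it uses $\theta$ for $v\ell$ steps. At all other steps it uses $0$.

A switch occurs in an epoch with probability $\zeta$. The expected number of changes is therefore at most $2\zeta T/T_0=pT$.

On the switching event, the inputs through time $s$ have the measure $\zeta\nu$. On its complement they have the measure $Q-\zeta\nu\ge\zeta\nu$. By (3) and (5), the expected squared error summed over the segment is at least $\zeta v\ell\theta^2/4\ge\zeta v/256$. Hence
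$$\mathcal E(\hat f)\ge\frac{pv}{1024}\ge\frac{c\,p^{1-1/(4m+2)}}{\sqrt{m\Lambda}}.$$
Now substitute $m=2G$ and apply (4). □

### A.5 Proofs of Theorem 3 and Proposition 1

**The readout.** Given estimates $h^1,\dots,h^G$ and scales $\tau_1<\dots<\tau_G$, let $I_g$ be the interval with center $h^g$ and radius $3\sqrt{\lambda/\tau_g}$. Start at $0$ and project successively onto $I_G,I_{G-1},\dots,I_1$, and finally onto $[-\frac12,\frac12]$. The result $f$ is $1$-Lipschitz in $h$.

Projection onto an interval containing $\theta$ does not increase the distance to $\theta$. Hence, for $|\theta|\le\frac12$,
$$\theta\in I_1\cap\dots\cap I_g\quad\Longrightarrow\quad(\theta-f)^2\le36\lambda/\tau_g.\tag{7}$$
By (1), $\mathcal R(f)\le\frac43\mathcal E(f)$.

Let the *age* $a_t$ be the number of steps up to $t$ that lie in the dwell interval of step $t+1$. Each age occurs at most once per dwell interval. The expected number of dwell intervals is at most $2pT$.

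**Theorem 3.** Let $q=p^{-1/(G+1)}$, $\tau_g=q^g$ and
$$h^g_t=(1-1/\tau_g)h^g_{t-1}+\varepsilon_t/\tau_g.$$
Write $h_t^g=\sum_{s\le t}w_s\varepsilon_s$, where $\sum_sw_s^2\le1/\tau_g$. By the Azuma–Hoeffding inequality,
$$\Big|\sum_sw_s(\varepsilon_s-\theta_s)\Big|\le2\sqrt{\lambda/\tau_g}$$
except with probability $2p^2$. If $a_t\ge\lambda\tau_g$, then also $|\sum_sw_s\theta_s-\theta_{t+1}|\le(1-1/\tau_g)^{a_t}\le p$.

So, outside an event of probability $2Gp^2$, (7) applies to every $g$ with $a_t\ge\lambda\tau_g$. The squared errors then add up as follows.

- Ages below $\lambda\tau_1$ cost $O(\lambda q)$ per dwell interval.
- For each $g<G$, ages in $[\lambda\tau_g,\lambda\tau_{g+1})$ cost $O(\lambda^2q)$ per dwell interval.
- Larger ages cost at most $36\lambda/\tau_G=36\lambda qp$ per step.

Thus $\mathcal E(f)\le CG\lambda^2qp$. □

**Proposition 1.** The score $2ij-j^2$ is a two-dimensional inner product and is maximized at $j=i$. A head can therefore attend to a prescribed position, or to a prescribed group of positions.

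Let $r=\lceil\log_2(1/p)\rceil$ and $g(t)=1+(t\bmod r)$. At position $t$, the layers act as follows.

1. The first retrieves $X_{t-1}$ and forms $\varepsilon_t$.
2. The second attends uniformly and forms $\Sigma_t=\sum_{1\le s\le t}\varepsilon_s$.
3. The third retrieves $\Sigma_{t-2^{g(t)}}$. It places the mean of the last $2^{g(t)}$ inputs in coordinate $g(t)$ of an otherwise zero vector in $\mathbb R^r$.
4. The fourth averages these vectors over the positions $u$ with $\lfloor u/r\rfloor=\lfloor t/r\rfloor-1$, and multiplies by $r$.

Lookups before time $0$ may return arbitrary values. For each $g\le r$ we obtain a mean of $\tau_g=2^g$ inputs, all of which lie in the current dwell interval once $a_t\ge2^g+2r$.

Apply the same readout and concentration bound. Ages below $2+2r$ cost $O(\lambda)$ per dwell interval. So does each range $[2^g+2r,2^{g+1}+2r)$ with $g<r$. Larger ages cost $O(\lambda p)$ per step. The total is $O(p\lambda^2)$ per step. □

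### A.6 Proof of Theorem 4

Let $G'=\lfloor G/2\rfloor$. For $1\le g\le G'$ and $1\le k<K$, set
$$a=\lceil p^{-2^{-G'}}\rceil,\qquad\ell_k=4^k\lceil64\lambda\rceil,\qquad E_g=2Ka^{2^{g-1}}.$$

**Schedule.** The *$(g,k)$-slots* are intervals of $\ell_k$ steps, one beginning every $E_g\ell_k$ steps. Choose their offsets independently and uniformly over all pairs $(g,k)$. A $(g,k)$-slot is *active* if it starts at a positive time and meets no $(g,k')$-slot with $k'>k$. For each $g$, the active slots are disjoint.

**Network.** The first layer has $G'$ counters. Counter $g$ adds up the inputs and is cleared at the start of each of its active slots. An active $(g,k)$-slot *accepts* if its input mean differs from $2^{-k}$ by less than $2^{-k}/4$.

The second layer has $G'$ registers. When a $(g,k)$-slot that started at step $u$ ends and accepts, register $g$ is overwritten with $(k,u)$. Each counter and each register uses one gate with values in $\{0,1\}$.

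The readout takes the stored entry $(k,u)$ with the largest $u$, breaking ties by index. It outputs $0$ if there is no entry, or if an active slot of scale $k$ that started after $u$ has already ended. Otherwise it outputs $2^{-k}$.

All reachable states are integer vectors with entries $O(T)$. Extending the maps coordinatewise as Lipschitz functions, and clipping them to their ranges, gives $B=O(\log(TG))$.

**Loss in one dwell interval.** Consider a dwell interval with first step $s$, length $D$ and value $\theta$. By Hoeffding's inequality, an active slot of scale $k$ inside it accepts exactly when $\theta=2^{-k}$, except with probability $2p^2$. There are at most $G'D$ such slots, and $\mathbb ED^2\le2/p^2$. Incorrect tests therefore contribute $O(G')$ to the expected total squared error. From now on, suppose that all these tests are correct.

Let $s-1+W_k$ be the first time at which an active slot of scale $k$ that started at or after $s$ ends. Two facts hold at prediction times $t$ of the dwell interval.

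1. *An output $2^{-k}\ne\theta$ requires $t<s-1+W_k$.* The entry behind it must have $u<s$, and the readout rejects such an entry from time $s-1+W_k$ on.
2. *If $\theta=2^{-k}$ and $t\ge s-1+W_k$, the output is $\theta$.* Consider the completed active slot of scale $k$ with the latest start. It accepted. Its entry is still stored, because later slots of its counter lie in the dwell interval and have other scales, so they reject. For the same reason, no stored entry has a later start, and any entry with the same start has scale $k$.

The total squared error in the dwell interval is therefore at most $\sum_k4^{-k}\min(W_k,D)$.

**Waiting times.** The first $(g,k)$-slot starting at or after $s$ ends within $2E_g\ell_k$ steps. It is inactive with probability at most
$$\sum_{k'>k}\frac{\ell_k+\ell_{k'}}{E_g\ell_{k'}}\le a^{-2^{g-1}}.$$
These events are independent across $g$ and independent of $D$. Splitting according to the smallest $g$ whose first slot is active, and using $\mathbb ED\le1/p$, gives
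$$\mathbb E\min(W_k,D)\le\sum_{g=1}^{G'}2E_g\ell_k\,a^{-(2^{g-1}-1)}+\frac{a^{-(2^{G'}-1)}}p\le4KaG'\ell_k+a.$$

The expected cost of a dwell interval is thus $O(aG'\lambda^3)$. A dwell interval begins at step $1$, and at each later step with probability $p$. Hence $\mathcal E(f)\le CaG'\lambda^3p$ on average over the offsets. Some fixed choice of offsets achieves this bound. Since the outputs lie in $[0,\frac12]$ and $a\le2p^{-2^{-G'}}$, inequality (1) completes the proof. □
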